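\documentclass{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\EE{\mathsf{E}}
\def\ZZ{\mathbb{Z}}
\def\RR{\mathbb{R}}
\def\NN{\mathcal{N}}
\def\sS{\mathsf{S}}
\def\sP{\mathsf{P}}
\def\sT{\mathsf{T}}
\def\bx{\bm{x}}
\def\bu{\bm{u}}
\def\bw{\bm{w}}
\def\br{\bm{r}}
\def\bg{\bm{g}}
\def\bz{\bm{z}}
\def\bs{\bm{s}}

\title{Computational Limit of Signal Detection using Quantized Received Signals at Fixed System Parameters, under a Sparse LWE Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A limit on the performance of fast detectors for a quantized linear vector channel is derived in the large system limit. The channel matrix is i.i.d.\ Gaussian, and the $K$ inputs are i.i.d.\ discrete Gaussian integers. The input distribution, the load $\beta>4/3$, the noise level and the quantization step size all stay fixed as $K$ grows. We assume that learning with errors (LWE) with a secret of constant weight and inverse-polynomial noise cannot be solved in polynomial time with an exponent independent of the weight. We show that, for each exponent $A$, if the input distribution is wide enough, then no detector running in time $O(K^A)$ improves on the mean squared error of a linear filter on the unquantized noiseless channel by more than a prescribed small fraction of the input power. This holds for every step size. On a noiseless channel with a small fixed step size, the optimal detector is nevertheless perfect.
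\end{abstract}

\section{INTRODUCTION}
A digital receiver sees the channel output only after an analog-to-digital converter has rounded it. Nakamura~\cite{Nak} studied this loss for large code-division multiple-access (CDMA) and multiple-input multiple-output (MIMO) channels with binary inputs. Using the replica method~\cite{Tan}, he found that on a noiseless channel the optimal detector can be perfect in spite of the rounding. His equations often have a ``bad'' solution as well, at which belief propagation~\cite{Kab} stops. The replica formula for the optimal detector has since been proved~\cite{BKMMZ}. What remains for the designer of a receiver is whether a better algorithm can close the gap between the two solutions.

Earlier studies do not decide this. The NP-hardness of multiuser detection~\cite{Ver} concerns worst-case matrices. Message passing is optimal among first-order methods~\cite{CMW} and, in spiked matrix models, among low-degree polynomials~\cite{FJSW}, but these are restricted classes. Lattice reduction does better than message passing when the precision is very high~\cite{GZ}. Dean and Goldsmith~\cite{DG} proposed a reduction from lattice problems to MIMO detection with very large constellations, but their claim was contradicted in~\cite{SS}, and the gaps in the proof are identified in~\cite{Li}. LWE~\cite{Reg} does give hardness for several Gaussian problems~\cite{BRST,GVV,GVV2}. Those reductions use Gaussian variables whose width, relative to the integer grid, grows with the dimension, so that the grid becomes invisible. In the large system limit all parameters are fixed. The grid then stays weakly visible, and a small error in the law of each symbol accumulates over the $K$ symbols.

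In this paper, we give a reduction that works at fixed parameters. The inputs are discrete Gaussian integers of fixed width $\Gamma$, the channel matrix is Gaussian, and the load is $\beta>4/3$. Under a hardness assumption for sparse LWE, detectors running in time $O(K^A)$ cannot go appreciably below the error $(1-1/\beta)\Gamma^2$ of a linear filter, once $\Gamma$ is large enough in terms of $A$. The optimal detector makes no error at all if the channel is noiseless and the step size is small. To our knowledge, no published result derives such a gap from a cryptographic assumption with a fixed i.i.d.\ input distribution, load and signal-to-noise ratio. We do not treat binary inputs, and $\Gamma$ depends on $A$.

The proof borrows three ideas: lifting sparse LWE samples to nearly Gaussian vectors~\cite{GVV}, hiding a vector in the kernel of a Gaussian matrix by a second moment argument~\cite{PWBM,BKW}, and comparing a random model with one in which a fixed point has been planted~\cite{Hua}. The new step is an \emph{exact} splitting of each input symbol into a known part and LWE shares, together with a fixed point equation that realizes this splitting inside the true channel.

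\section{CHANNEL MODEL AND COMPUTATIONAL ASSUMPTION}
Fix $\beta>1$, $\Gamma\ge1$, $d>0$ and $\sigma_0\ge0$. The channel has $K$ inputs and $N=\lfloor K/\beta\rfloor$ outputs. The components of the input $\bx\in\ZZ^K$ are i.i.d.\ with law $P_0(x)\propto e^{-x^2/(2\Gamma^2)}$. Poisson summation gives $\EE x^2\le\Gamma^2$, with ratio tending to one as $\Gamma\to\infty$, and $P_0(0)\le0.4$. The $N\times K$ matrix $H$ has i.i.d.\ $\NN(0,1/N)$ entries, and $\bm\nu$ is a standard normal vector. A detector receives $H$ and the integers
\begin{align}
n_\mu=\operatorname{round}\bigl((H\bx+\sigma_0\bm\nu)_\mu/d\bigr),\qquad \mu=1,\dots,N,
\label{channel}
\end{align}
and returns $\hat\bx\in\RR^K$. We write $\rho=1-1/\beta$ and $D=K-N$. The kernel $V$ of $H$ is a uniformly distributed $D$-dimensional subspace. We denote the orthogonal projection onto $V$ by $P$, and put $P^\perp=I-P$.

In the sparse LWE problem of dimension $L$ and weight $k$, the secret is a uniformly random $k$-subset $S\subset\{1,\dots,L\}$. A sample is a pair $(\bm a,b)$, where $\bm a$ is uniform on $(\RR/\ZZ)^L$ and
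\begin{align}
b=\sum_{j\in S}a_j+\Delta \pmod 1 .
\end{align}
The error $\Delta$ is an independent centered Gaussian with standard deviation $L^{-17}$. The task is to find $S$ from $L^9$ independent samples. All algorithms in this paper may be randomized and nonuniform.

\begin{assumption}\label{as}
For every $A$ there is a $k\ge3$ such that every algorithm running in time $O(L^A)$ solves the weight-$k$ problem with probability less than $1/2$, for all large $L$.
\end{assumption}

This is the LWE counterpart of the usual assumption on learning sparse parities with noise (see, e.g.,~\cite{KK}). The fastest algorithms we know take time $L^{\Omega(k)}$, while the assumption only asks that the exponent be unbounded. For weights that grow suitably with $L$, sparse LWE is as hard as standard LWE in a smaller dimension~\cite{GVV}. For constant weight, we know of no derivation from worst-case lattice problems.

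\section{PERFORMANCE ANALYSIS USING A REDUCTION}
We turn LWE samples into an instance of \eqref{channel}. Nothing in this section uses Assumption~\ref{as}.

Fix $\beta>4/3$ and $k\ge3$. Choose positive numbers, depending only on $\beta$, with
\begin{align}
\theta_0+\theta_1+\theta_2=1,\qquad \theta_1>1/4,\qquad\theta_2>1/\beta .
\end{align}
This is the only use of $\beta>4/3$. Put
\[
v=\theta_0\Gamma^2,\qquad\gamma^2=v/k,\qquad\tau^2=v/\theta_2,\qquad L=\lfloor K^{1/8}\rfloor .
\]
Let $\varphi_v$ be the density of $\NN(0,v)$. The symbol $\varepsilon$ denotes a quantity that is independent of $K$ and tends to zero as $\Gamma\to\infty$, with $\beta$ and $k$ fixed. Its value may change between formulas. We always take $\Gamma$ large first and then let $K\to\infty$; the symbol $o(1)$ refers to the latter limit.

\subsection{SPLITTING OF AN INPUT SYMBOL}
Put $\vartheta(u)=\sum_{j\in\ZZ}\varphi_{\gamma^2}(u+j)$ and $f=\varphi_{\gamma^2}/\vartheta$. Then $f$ is an even density with $\sum_jf(u+j)=1$, so a variable with density $f$ is exactly uniform modulo one. Write its $k$-fold convolution as $F=\varphi_vG$. Comparing the coefficients of $x$ and $x^2$ in the exponents gives
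\begin{align}
\varphi_{\Gamma^2}(x)\varphi_{\tau^2}(t-x)\varphi_{\theta_1v}(m-\theta_1x-\theta_2t)
=q_0(m,t)\varphi_v(x-m)
\label{gauss}
\end{align}
for a Gaussian density $q_0$. The first lemma lets us replace $\varphi_v$ by $F$ in this identity without changing the law of $(x,t)$.

\begin{lemma}\label{split}
There is a real $C^1$ function $h(m,t)$ such that
\begin{align}
\kappa(m|x,t)=\varphi_{\theta_1v}(m-\theta_1x-\theta_2t)\,h(m,t)\,G(x-m)
\end{align}
integrates to one over $m$ for all $x\in\ZZ$ and $t\in\RR$. Moreover $|h-1|$, $|G-1|$, $\Gamma|\nabla h|$ and $\Gamma|G'|$ are at most $\varepsilon$ everywhere.
\end{lemma}

\begin{proof}
Put $\psi(a)=e^{2\pi ia}$ and $\lambda=2\pi^2v$. Fix $\chi\in[4/5,1)$ with $(1+\chi)\theta_1\ge1/2$. We have $\vartheta(u)=\sum_je^{-\lambda j^2/k}\psi(ju)$. Consider the Banach algebra of Fourier series whose coefficients are summable with weight $(1+|j|)e^{\chi\lambda|j|/k}$. In it, $\vartheta-1$ has norm $O(\varepsilon_1)$, where $\varepsilon_1=e^{-(1-\chi)\lambda/k}$. Hence so does $1/\vartheta-1$. Write $1/\vartheta=\sum_jc_j\psi(ju)$.

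Conditioning $k$ independent $\NN(0,\gamma^2)$ variables on their sum gives
\[
G(u)=\sum_{\xi\in\ZZ/k}g_\xi\psi(\xi u),\qquad
g_\xi=\sum_{j_1+\dots+j_k=k\xi}c_{j_1}\cdots c_{j_k}\,e^{-\lambda(\sum_ij_i^2/k-\xi^2)},
\]
where $\ZZ/k$ denotes the integer multiples of $1/k$. We have $\sum j_i^2\ge\sum|j_i|\ge k|\xi|$ and $\sum j_i^2\ge k\xi^2$. Therefore
\begin{align}
\sum_\xi(1+|\xi|)\,e^{\lambda a(\xi)}\,|g_\xi-\delta_{\xi0}|=O(\varepsilon_1),
\qquad a(\xi)=\chi|\xi|+(|\xi|-\xi^2)_+ .
\label{gbound}
\end{align}

For $\alpha\in\ZZ/k$, let $\zeta_\alpha\in(-1/2,1/2]$ be the residue of $(1-\theta_1)\alpha$ modulo one. We look for
\[
h(m,t)=\sum_\alpha h_\alpha\,e^{\lambda\zeta_\alpha^2/\theta_1}\,
\psi\bigl(\zeta_\alpha(m-\theta_2t)/\theta_1-\alpha\theta_2t\bigr).
\]
For \emph{integer} $x$, Gaussian integration gives
\begin{align*}
\int\kappa(m|x,t)\,dm&=\sum_{\alpha'}(\mathcal Lh)_{\alpha'}\,
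\psi\bigl(\alpha'((1-\theta_1)x-\theta_2t)\bigr),\\
(\mathcal Lh)_{\alpha'}&=\sum_{\alpha+\xi=\alpha'}h_\alpha\,g_\xi\,
e^{\lambda(2\zeta_\alpha\xi-\theta_1\xi^2)} .
\end{align*}
It suffices to solve $\mathcal Lh=\delta_0$. We use the norm $\sum_\alpha(1+|\alpha|)e^{\lambda\Omega(\zeta_\alpha)}|h_\alpha|$, where
\[
\Omega(\zeta)=\frac{(1+\chi)|\zeta|-\zeta^2}{1-\theta_1}.
\]
We claim that
\begin{align}
\Omega(\zeta_{\alpha+\xi})-\Omega(\zeta_\alpha)+2\zeta_\alpha\xi-\theta_1\xi^2\le a(\xi).
\label{weight}
\end{align}
Write $\zeta=\zeta_\alpha$ and $y=\zeta+(1-\theta_1)\xi$, so that $\zeta_{\alpha+\xi}$ is the residue of $y$. The function $\Omega$ increases on $[0,1/2]$, and it is at least $\Omega(1/2)$ on $[1/2,\chi+1/2]$.

If $|y|\le\chi+1/2$, then $\Omega(\zeta_{\alpha+\xi})\le\Omega(y)$. Expanding $\Omega(y)$ bounds the left side of \eqref{weight} by $(1+\chi)|\xi|-\xi^2\le a(\xi)$.

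Otherwise $(1-\theta_1)|\xi|>\chi+1/2-|\zeta|\ge\chi$, and
\[
\Omega(1/2)-\Omega(\zeta)=\frac{(1/2-|\zeta|)(\chi+1/2-|\zeta|)}{1-\theta_1}\le(1/2-|\zeta|)|\xi| .
\]
The left side of \eqref{weight} is then at most $|\xi|-\theta_1\xi^2\le(1-\chi/4)|\xi|\le\chi|\xi|$. This proves the claim.

By \eqref{gbound} and \eqref{weight}, $\|\mathcal L-I\|=O(\varepsilon_1)$. A Neumann series gives a solution within $O(\varepsilon_1)$ of $\delta_0$. The choice of $\chi$ ensures $\Omega(\zeta)\ge\zeta^2/\theta_1$ for $|\zeta|\le1/2$. So the series for $h-1$ and $\nabla h$ converge absolutely and are $O(\varepsilon_1)$. As $G$ is real, we may replace $h$ by its real part. The bounds on $G$ follow from \eqref{gbound}, and $\Gamma\varepsilon_1\to0$.
\end{proof}

By \eqref{gauss}, we obtain a law $\pi$ of $(x,t,m)\in\ZZ\times\RR^2$ with two expressions:
\begin{align}
P_0(x)\,\varphi_{\tau^2}(t-x)\,\kappa(m|x,t)=q(m,t)\,F(x-m),\qquad q\propto q_0h .
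\label{two}
\end{align}
Since $\sum_xF(x-m)=1$, the function $q$ is the density of $(m,t)$. The left side will be used in the true channel, and the right side in the simulation. We put
\[
u=x-m,\qquad w=t-m,\qquad r=t-x=w-u .
\]

Split $u=u_1+\dots+u_k$ according to the law of i.i.d.\ variables of density $f$ given their sum. Summing over $x$ shows that any $k-1$ of the $u_j$ are i.i.d.\ and independent of $(m,t)$. As $k\ge3$, it follows that $\EE uw=0$ and $\EE u^2=k\int y^2f(y)\,dy$. Define
\begin{align}
\theta_*=\frac{\EE u^2}{\tau^2},\qquad p=1-\frac1{\beta\theta_*},\qquad \ell=\frac{1-\theta_*}{\rho}.
\end{align}
Then $|\theta_*-\theta_2|\le\varepsilon$, so $p$ and $\ell$ stay in a compact subset of $(0,1)$. We record
\begin{align}
\EE w^2=(1-\theta_*)\tau^2,\quad \EE rm=\theta_*\tau^2,\quad
1-\ell=\frac{p\theta_*}\rho,\quad 1-\ell(1-p)=\frac p\rho .
\label{ids}
\end{align}

\subsection{SIMULATION OF THE CHANNEL}
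Let $\bar q$ be the density of $m$ modulo one. It is at most $2$ for large $\Gamma$. The simulator has three steps.
\begin{enumerate}
\item Keep an LWE sample $(\bm a,b)$ with probability $\bar q(-b)/2$. For a kept sample, draw $(m,t)$ from $q$ conditioned on $m\equiv-b \pmod 1$. For each $j\le L$, draw $u_j\in a_j+\ZZ$ independently, with probabilities $f(u_j)$. Stop when $K$ samples have been kept. They give vectors $\bm m$ and $\bw=\bm t-\bm m$, and a $K\times L$ matrix $U$ with columns $U_j$.
\item Draw $N$ independent vectors from the centered Gaussian law with precision matrix $I-\ell\bw\bw^T/\|\bw\|^2$, conditioned to be orthogonal to all columns of $U$. Let $V$ be the orthogonal complement of their span.
\item Draw a channel matrix $H_0$, and a uniformly random orthogonal matrix $O$ that maps $\ker H_0$ onto $V$. Output $H=H_0O^T$ and the quantization of $H\bm m+\sigma_0\bm\nu$.
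\end{enumerate}
This takes time $O(K^{A_0})$ for an absolute constant $A_0$.\footnote{We describe the algorithm with real numbers. Adding independent Gaussian noise of size $K^{-10}$ to the entries of $H$ changes the true law of $(\bx,H,\bm n)$ by $o(1)$ in total variation, so we may regard this as the first step of the detector. Inverse-polynomial accuracy then suffices throughout, and the fixed densities can be tabulated.} If $V$ were uniform, Step 3 would give an i.i.d.\ Gaussian matrix with kernel $V$.

Suppose for now that all errors $\Delta$ vanish, and put
\[
\bu=\sum_{j\in S}U_j,\qquad \bx=\bm m+\bu .
\]
Then $\bx\in\ZZ^K$, and $H\bm m=H\bx$ because $\bu\in V$. For any $j_0\in S$, the variables $b$ and $(a_j)_{j\ne j_0}$ are independent and uniform before selection. So in each row, $(m,t)$ has density $q$, and the $u_j$ with $j\ne j_0$ are i.i.d.\ with density $f$, independently of $(m,t)$. Given these, $x$ has probability $f(x-m-\sum_{j\in S\setminus\{j_0\}}u_j)$. Thus the rows are i.i.d.\ copies of \eqref{two} with the splitting above, and the columns outside $S$ are independent of the rest of Step 1.

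Let $\sS$ be the resulting law of $(\bx,\bu,\bw,V)$. Let $\sP$ be the law obtained when the vectors in Step 2 are conditioned only to be orthogonal to $\bu$. We compare $\sS$ with $\sP$, and then $\sP$ with the true channel.

\subsection{REMOVAL OF THE PLANTED COLUMNS}
In this subsection, constants $C$ may depend on $\beta$ and $k$.

\begin{lemma}\label{hide}
Let $1\le\bar k\le k$. Let $\Sigma$ be a symmetric $K\times K$ matrix with spectrum in $\{0\}\cup[1,C]$ and $\operatorname{rank}(\Sigma-I)\le L+1$. There is a constant $\varepsilon_0>0$ with the following property. Let $W$ be a $K\times\bar k$ matrix with independent centered rows. Suppose that each row has density at most $1+\varepsilon_0$ times the standard normal density, and covariance within $\delta\le\varepsilon_0$ of $\sigma^2I$ in operator norm, where $|\sigma^2-1|\le\varepsilon_0$. Then conditioning $N$ independent $\NN(0,\Sigma)$ vectors to be orthogonal to $W$, and averaging over $W$, changes the law of their span by at most $C(\delta+K^{-1/3})^{1/2}$ in total variation.
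\end{lemma}

\begin{proof}
Put $\delta'=\delta+K^{-1/3}$, and let $\Pi$ project onto the range of $\Sigma-I$. Applying the density bound to the nonnegative function $e^y-1-y$ gives, for each row $W_i$,
\begin{align}
\EE e^{\langle\bm y,W_i\rangle}\le1+(1+\varepsilon_0)(e^{\|\bm y\|^2/2}-1)\le e^{(1+\varepsilon_0)\|\bm y\|^2/2}.
\label{subg}
\end{align}
Hence, except with probability $K^{-\omega(1)}$,
\[
\max_i\|W_i\|\le\log K,\quad\|\Pi W\|_F^2\le CL\log^2K,\quad\|W^TW/K-\sigma^2I\|\le\delta' .
\]
We condition $W$ on this event.

After whitening, the vectors are standard normal in dimension $K_1=\operatorname{rank}\Sigma$. They are conditioned to be orthogonal to the span $E$ of $\Sigma^{1/2}W$. If $E$ were uniformly distributed, their span would also be uniform, as it is without conditioning. So it suffices to bound the total variation distance $\mathrm{TV}$ between the mixture over our $E$ and the mixture over uniform $E$.

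For two subspaces $E,E'$, let $R$ be the matrix of inner products of orthonormal bases, and put $\mathcal K=\det(I-RR^T)^{-N/2}$. For $\alpha<1$, consider $N$ vectors with covariance $I-\alpha\Pi_E$, where $\Pi_E$ projects onto $E$. Their likelihood ratios for $E$ and $E'$, relative to standard normal vectors, have inner product $\det(I-\alpha^2RR^T)^{-N/2}$. The singular values of $R$ have the same law whether one or both subspaces are uniform. We apply the Cauchy--Schwarz inequality and let $\alpha\to1$. Monotone convergence and lower semicontinuity of total variation give
\begin{align}
4\,\mathrm{TV}^2\le\EE_{W,W'}\mathcal K-\EE_{\rm unif}\mathcal K ,
\label{chi}
\end{align}
where $W'$ is an independent copy of $W$.

In the uniform case, $R$ is a corner of a Haar orthogonal matrix, with density proportional to $\det(I-RR^T)^{(K_1-2\bar k-1)/2}$~\cite{Mec}. Laplace's method gives
\[
\EE_{\rm unif}\mathcal K=\rho^{-\bar k^2/2}+O(L/K).
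\]
Fix $a>0$ with $\beta(1-a^2)>1$. Since $\det(I-RR^T)\le e^{-\|R\|_F^2}$, the event $\|R\|_F\ge a$ contributes at most $e^{-\rho a^2K/2+o(K)}$ to this expectation. The density of $\Sigma^{1/2}W$ is at most $(1+\varepsilon_0)^Ke^{o(K)}$ times the standard normal density. So the same event contributes an exponentially small amount to $\EE_{W,W'}\mathcal K$, if $\varepsilon_0<\rho a^2/8$.

On the remaining event, put $X=W^TW'/(\sigma^2\sqrt K)$. Then
\begin{align}
\log\mathcal K\le\frac{N\|R\|_F^2}{2(1-\|R\|_F^2)},\qquad
K\|R\|_F^2\le(1+C\delta')\|X\|_F^2+C\delta' .
\label{KX}
\end{align}
For a standard normal $\bar k\times\bar k$ matrix $\Xi$, we have $e^{s\|X\|_F^2/2}=\EE_\Xi e^{\sqrt s\langle\Xi,X\rangle}$. Fix $W'$ and drop the conditioning on $W$, at a cost of a factor $1+K^{-\omega(1)}$. By \eqref{subg},
\begin{align}
\EE_We^{\sqrt s\langle\Xi,X\rangle}\le e^{s(1+C\varepsilon_0)\|\Xi\|_F^2/2}.
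\label{crude}
\end{align}
So $\EE e^{s\|X\|_F^2/2}$ is bounded for fixed $s<1/(1+C\varepsilon_0)$. For small $\varepsilon_0$, \eqref{KX} then shows that $\|X\|_F>\log K$ contributes only $K^{-\omega(1)}$.

For $\|X\|_F\le\log K$, \eqref{KX} gives $\mathcal K\le(1+C\delta')e^{s\|X\|_F^2/2}$ with $s=(1+C\delta')/\beta$. By \eqref{crude}, the range $\|\Xi\|_F>\log K$ is again negligible. In the remaining range we use
\[
\log\EE e^{\langle\bm y,W_i\rangle}\le(\sigma^2+\delta)\|\bm y\|^2/2+C\|\bm y\|^3\qquad(\|\bm y\|\le1).
\]
This improves the exponent in \eqref{crude} to $s(1+C\delta')\|\Xi\|_F^2/2+CK^{-1/2}\log^6K$. Integrating over $\Xi$ gives $\EE_{W,W'}\mathcal K\le\rho^{-\bar k^2/2}+C\delta'$. Now apply \eqref{chi}.
\end{proof}

\begin{lemma}\label{SP}
The total variation distance between $\sS$ and $\sP$ is at most $\varepsilon+o(1)$.
\end{lemma}

\begin{proof}
Condition on $(\bx,\bu,\bw)$. The Gaussian law of Step 2, conditioned to be orthogonal to at most $L$ given vectors, has a covariance allowed in Lemma~\ref{hide}.

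Remove the conditions for the columns outside $S$ one at a time, holding the other columns fixed. Each $U_j/\gamma$ has i.i.d.\ entries, so the lemma applies with $\bar k=1$ and $\delta=0$. The total cost is $O(LK^{-1/6})=o(1)$.

The remaining columns $U_S$ span the same space as $\bu$ and $W=U_SB_0/\gamma$, where the columns of $B_0$ are an orthonormal basis of $(1,\dots,1)^\perp\subset\RR^k$. The rows of $W$ are conditionally independent. They are centered, because the $k$ shares of a symbol are exchangeable. The density of a row relative to the standard normal is $\prod_{j\in S}\vartheta(u_j)^{-1}/G(u)$, which is within $\varepsilon$ of one. Lemma~\ref{hide} with $\bar k=k-1$ and $\delta=\varepsilon$ removes $W$.
\end{proof}

\subsection{COMPARISON WITH THE TRUE CHANNEL}
In the true channel, $V$ is uniform and independent of $\bx$. We now attach auxiliary vectors $\bu$ and $\bw$ to this pair. They are used only in the analysis.

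Let $z$ be standard normal, with distribution function $\Phi$. The quantile transform represents $\kappa(\cdot|x,t)$ as the law of
\[
M(x,t,z)=\theta_1x+\theta_2t+\sqrt{\theta_1v}\,Z(x,t,z),
\]
where $Z$ is increasing in $z$. We have
\begin{align}
|Z-z|\le\varepsilon,\qquad 0<\partial_zZ\le2,\qquad\Gamma|\partial_tZ|\le\varepsilon .
\label{quant}
\end{align}
To see this, write the density of $Z$ as $\varphi_1\phi$. Lemma~\ref{split} gives $|\phi-1|\le\varepsilon$ and $\Gamma|\partial_t\phi|\le\varepsilon$. So the values of $\log(\Phi/(1-\Phi))$ at $Z$ and at $z$ differ by at most $\varepsilon$. The derivative of this function at $y$ is at least a constant times $1+|y|$. Hence $|Z-z|$ and $|Z^2-z^2|$ are at most $\varepsilon$, and $\partial_zZ=\varphi_1(z)/(\varphi_1\phi)(Z)\le2$. Finally,
\[
(\varphi_1\phi)(Z)\,\partial_tZ=-\int_{-\infty}^Z\varphi_1\,\partial_t\phi=\int_Z^\infty\varphi_1\,\partial_t\phi .
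\]
We use the smaller tail and the bound $\min(\Phi,1-\Phi)\le2\varphi_1$.

Given $(\bx,V)$, draw $\bz\sim\NN(0,I)$ and $\bg\sim\NN(0,p\tau^2P)$ independently. Define $\br,\bu,\bw$ by
\begin{align}
\bu=\frac{\bg-P\br}{1-p},\qquad \bx-\bu=M(\bx,\bx+\br,\bz),\qquad\bw=\br+\bu ,
\label{fix}
\end{align}
where $M$ acts componentwise. With $B=\theta_*(I-\beta P)$, the equation for $\br$ is
\begin{align}
B\br=\theta_*\br-M(\bx,\bx+\br,\bz)+\bx-\beta\theta_*\bg .
\label{contr}
\end{align}
The derivative of the right side in $\br$ is the diagonal matrix $J$ with entries $\theta_*-\partial_tM$. By \eqref{quant}, $\|J\|\le\varepsilon$. Also
\[
B^{-1}=\theta_*^{-1}\bigl(P^\perp-P/(\beta-1)\bigr)
\]
has bounded norm and trace $O(1)$. So \eqref{contr} has a unique solution, by contraction.

Let $\sT$ be the resulting law of $(\bx,\bu,\bw,V)$. Applying $P$ to the middle equation of \eqref{fix} gives
\begin{align}
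\bigl(1-\theta_2(1-p)\bigr)\bu=\theta_0P\bx-\theta_2\bg-\sqrt{\theta_1v}\,P\bm Z,
\qquad\|\bm Z-\bz\|_\infty\le\varepsilon .
\label{ulin}
\end{align}

\begin{lemma}\label{TP}
For each $\eta>0$ there is a $c>0$, depending only on $\eta$ and $\beta$, such that the following holds for large $\Gamma$ and then large $K$. Every event $\mathcal E$ with $\sT(\mathcal E)\ge\eta$ has $\sP(\mathcal E)\ge c$. The event may involve further variables, generated from $(\bx,V)$ in the same way under both laws.
\end{lemma}

\begin{proof}
We measure $x,t,m,u,w,r,g$ in units of $\Gamma$, so that $v$ and $\tau$ depend only on $\beta$. So do all constants $C$ in this proof.

\emph{The two densities.} Condition on $\bx$. Take as reference measure the uniform law of $V$, times Lebesgue measure for $\bu\in V$ and $\bw\in\RR^K$.

Under $\sT$, for fixed $V$ and $\bg$, the map $\bz\mapsto\br$ is a diffeomorphism. The density of $\br$ is $|\det(B-J)|\prod_i\kappa(m_i|x_i,t_i)$, where $\bm m=\bx-\bu$ and $\bm t=\bx+\br$. Since $\bg=P\bw-p\bu$, passing from $(\bg,\br)$ to $(\bu,\bw)$ contributes a factor $(1-p)^D$. The density under $\sT$ is therefore $Y\Psi_T\prod_i\kappa$, where
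\[
Y=\det(I-B^{-1}J),\qquad
\Psi_T=\frac{\theta_*^N\rho^D}{(2\pi p\tau^2)^{D/2}}
\exp\Bigl(-\frac{\|P\bw-p\bu\|^2}{2p\tau^2}\Bigr).
\]
Here $J$ is a function of $(\bx,\bu,\bw)$, because $m_i=M(x_i,t_i,z_i)$ determines $z_i$.

Under $\sP$ we use the matrix angular Gaussian density~\cite{Chi}. It states that the span of $N$ independent $\NN(0,\Sigma)$ vectors in dimension $K'$ has density $(\det\Sigma)^{-N/2}\det(Q^T\Sigma^{-1}Q)^{-K'/2}$ relative to the uniform law, where $Q$ is an orthonormal basis of the span. Apply this in $\bu^\perp$, and use polar coordinates for $\bu$. The density under $\sP$ is $\Psi_P\prod_i\kappa$, where
\begin{align*}
\Psi_P={}&\frac{e^{-\|\bw-\bu\|^2/(2\tau^2)}}{(2\pi\tau^2)^{K/2}}\,
\frac{|\mathbb S^{K-1}|}{|\mathbb S^{D-1}|}\,\|\bu\|^N\\
&\times\Bigl(1-\ell+\frac{\ell\langle\bu,\bw\rangle^2}{\|\bu\|^2\|\bw\|^2}\Bigr)^{N/2}
\Bigl(1-\frac{\ell\|P^\perp\bw\|^2}{\|\bw\|^2}\Bigr)^{-(K-1)/2}.
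\end{align*}
Thus $d\sT/d\sP=Y\Psi_T/\Psi_P$.

Both $\Psi_T$ and $\Psi_P$ depend only on
\[
\bs=K^{-1}\bigl(\|\bu\|^2,\ \|P\bw\|^2,\ \|P^\perp\bw\|^2,\ \langle\bu,\bw\rangle\bigr).
\]
Put $\bs^*=\tau^2\bigl(\theta_*,\,p(1-\theta_*),\,(1-p)(1-\theta_*),\,0\bigr)$. We evaluate at $\bs^*$, using \eqref{ids} and $|\mathbb S^{K-1}|\sim\sqrt{K/\pi}\,(2\pi e/K)^{K/2}$. Up to $O(1/K)$, the functions $K^{-1}\log\Psi_T$ and $K^{-1}\log\Psi_P$ have the same value and the same gradient, namely
\[
-\frac\rho2\log(2\pi e\,p\tau^2)+\rho\log\rho+(1-\rho)\log\theta_*
\quad\text{and}\quad
\frac1{\tau^2}\Bigl(-\frac p2,\,-\frac1{2p},\,0,\,1\Bigr).
\]
So in a fixed neighborhood of $\bs^*$,
\begin{align}
|\log(\Psi_T/\Psi_P)|\le C\bigl(1+K\|\bs-\bs^*\|^2\bigr).
\label{ratio}
\end{align}

\emph{The determinant.} We show that
\begin{align}
\EE_{\sP}(Y-1)^2\le C\varepsilon^2,
\label{det}
\end{align}
where $\varepsilon$ is the bound on $\|J\|$. Under $\sP$, the entries of $J$ are i.i.d. They are centered, because Gaussian integration by parts and \eqref{ids} give $\EE\partial_tM=\EE rm/\tau^2=\theta_*$. By Hoeffding's inequality, $\Lambda=|\operatorname{tr}J|/(\varepsilon\sqrt K)$ satisfies $\EE e^{\Lambda^2/4}\le C$.

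Condition on $(\bx,\bu,\bw)$. The vectors spanning $V^\perp$ can be obtained from standard normal vectors by changing only their components along $\bu$ and $\bw$. So $P$ differs from a uniform projection by a matrix of rank at most $4$. Replacing it by the uniform projection changes $\log Y$ by at most $C\varepsilon$. After this replacement, expansion in principal minors and exchangeability give the formula of~\cite{MSS}:
\[
\EE Y=\sum_{j=0}^K(-1)^j\,e_j(J)\,e_j(B^{-1})\Big/\binom Kj .
\]
Here $e_j$ is the $j$th elementary symmetric function of the eigenvalues. For complex $y$,
\[
|\det(I+yJ)|\le\exp\bigl(|y|\Lambda\varepsilon\sqrt K+K\varepsilon^2|y|^2/2\bigr).
\]
Cauchy's estimate on $|y|=\sqrt{j/K}/\varepsilon$ gives $|e_j(J)|\le(e\varepsilon^2K/j)^{j/2}e^{\Lambda\sqrt j}$. In the same way, $|e_j(B^{-1})|\le(CK/j)^{j/2}$. Since $\binom Kj\ge(K/j)^j$ and $\Lambda\sqrt j\le\Lambda^2/8+2j$, we get $|\EE Y-1|\le C\varepsilon e^{\Lambda^2/8}$.

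As a function of the rotation that defines $P$, $\log Y$ is $C\varepsilon\sqrt K$-Lipschitz. Haar measure on $SO(K)$ satisfies a logarithmic Sobolev inequality with constant $O(1/K)$~\cite{Mec}. Herbst's argument and Jensen's inequality give $\EE Y^2\le e^{C\varepsilon^2}(\EE Y)^2$. Averaging over $\Lambda$ proves \eqref{det}.

\emph{Concentration of $\bs$.} Under $\sP$, the variable $\sqrt K\|\bs-\bs^*\|$ is tight, uniformly in $\Gamma$. For $\|\bu\|^2$, $\|\bw\|^2$ and $\langle\bu,\bw\rangle$, this follows from Chebyshev's inequality. Let $\bw'$ be the component of $\bw$ orthogonal to $\bu$. The Sherman--Morrison formula shows that $\|P^\perp\bw'\|^2/\|P\bw'\|^2$ is distributed as
\[
\bigl(1-\ell\|\bw'\|^2/\|\bw\|^2\bigr)^{-1}\chi^2_N/\chi^2_{D-1},
\]
with independent chi-square variables. By \eqref{ids}, this is $(1-p)/p$ up to fluctuations of order $K^{-1/2}$, as required.

Under $\sT$, write $\bg=\sqrt p\,\tau P\bg_0$ with $\bg_0$ standard normal, and let $O$ be a Haar rotation that defines $P$. Fix $\bx$ with $\|\bx\|^2\le2K$, and put $\Upsilon=\sqrt K+\|\bz\|+\|\bg_0\|$. By \eqref{quant} and \eqref{contr}, the vectors $\br,\bu,\bw$ have norm at most $C\Upsilon$. Their differentials have norm at most $C(\|d\bz\|+\|d\bg_0\|+\Upsilon\|dO\|_F)$. The Poincar\'e inequalities for Gaussian and Haar measure give
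\begin{align}
\operatorname{Var}_{\sT}(s_j\mid\bx)\le C\,\EE\bigl(\Upsilon^2/K^2+\Upsilon^4/K^3\bigr)\le C/K .
\label{var}
\end{align}

\emph{Conclusion.} Choose $C_1$ so that the event $\mathcal G=\{\sqrt K\|\bs-\bs^*\|\le C_1,\ Y\ge1/2\}$ has $\sP(\mathcal G)\ge1-\eta/16$. The vector $\bx$ has the same law under $\sP$ and $\sT$. With probability at least $1-\eta/8$ over $\bx$, we have $\sP(\mathcal G|\bx)\ge1/2$. For such $\bx$, \eqref{ratio} gives $\sT(\mathcal G|\bx)\ge e^{-C(1+C_1^2)}/4$. If also $\|\bx\|^2\le2K$, then \eqref{var} forces $\EE_\sT(\bs|\bx)$ to lie within $O(K^{-1/2})$ of $\bs^*$.

Using \eqref{var} again, we find $C_2$, depending only on $\eta$ and $\beta$, with $\sT(\sqrt K\|\bs-\bs^*\|>C_2)\le\eta/2$. Therefore
\[
\sT(\mathcal E)\le\eta/2+e^{C(1+C_2^2)}\bigl(\EE_\sP Y^2\bigr)^{1/2}\,\sP(\mathcal E)^{1/2},
\]
and \eqref{det} completes the proof.
\end{proof}

\section{RESULTS}
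\begin{theorem}\label{main}
Suppose that Assumption~\ref{as} holds. For every $\beta>4/3$, $A<\infty$ and $\eta>0$, there is a $\Gamma_0$ with the following property. For all fixed $\Gamma\ge\Gamma_0$, $d>0$ and $\sigma_0\ge0$, every detector for the channel \eqref{channel} that runs in time $O(K^A)$ satisfies
\begin{align}
\limsup_{K\to\infty}\ \Pr\Bigl\{\frac1K\|\hat\bx-\bx\|^2\le\Bigl(1-\frac1\beta-\eta\Bigr)\Gamma^2\Bigr\}\le\eta .
\label{lower}
\end{align}
\end{theorem}

\begin{proof}
We may assume $\eta<\rho$. Take $k$ from Assumption~\ref{as} for the exponent $8\max(A,A_0)+1$. Then take $\Gamma$ large, in terms of $\beta$, $k$ and $\eta$ only. Suppose that the probability in \eqref{lower} exceeds $\eta$ for infinitely many $K$. We will find $S$ for the corresponding values of $L$.

Work first under $\sT$. We have $\|P\bx\|^2/K\to\rho\,\EE x^2$ in probability, and
\[
\|\hat\bx-\bx\|^2\ge\|P\bx\|^2-2\langle\hat\bx,P\bx\rangle .
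\]
So, up to probability $o(1)$, the event in \eqref{lower} implies $\|\hat\bx\|\le3\Gamma\sqrt K$ and $\langle\hat\bx,P\bx\rangle\ge\eta\Gamma^2K/3$. Given $(\bx,V)$, the estimate is independent of the Gaussian vectors $\bg$ and $\bz$. Its inner products with $\bg$ and $P\bz$ are thus of order $\sqrt K$. By \eqref{ulin}, again up to probability $o(1)$, we obtain
\begin{align}
\|\hat\bx\|\le3\Gamma\sqrt K,\qquad\langle\hat\bx,\bu\rangle\ge\theta_0\eta\Gamma^2K/4 .
\label{corr}
\end{align}

Let $\mathcal E$ be the event that \eqref{corr} holds, that $\|H\|\le2+\sqrt\beta$, and that no component of $H\bx+\sigma_0\bm\nu$ is within $K^{-5/4}$ of a quantization threshold. The last two conditions fail with probability $o(1)$, so $\sT(\mathcal E)\ge\eta/2$. Lemma~\ref{TP} gives $\sP(\mathcal E)\ge c$, with $c$ independent of $\Gamma$. Lemma~\ref{SP} then gives $\sS(\mathcal E)\ge c/2$.

We now restore the LWE errors. With probability $1-o(1)$, the simulator reads at most $3K$ samples, and their errors are $O(K^{-2})$. We abort it if it needs more samples. Since $\nabla q$ is integrable, a shift of $b$ by $\Delta$ can be coupled, except with probability $O(|\Delta|)$, so that the selection, $w$ and all $u_j$ are unchanged and $m$ moves by $-\Delta$. So with probability $1-o(1)$, the errors only move $\bm m$, by $O(K^{-3/2})$ in norm. On $\mathcal E$, this leaves the quantized output unchanged.

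Run the detector on the output of the simulator, and form the list
\[
\mathcal I=\bigl\{j:\ \langle\hat\bx,U_j\rangle\ge\theta_0\eta\Gamma^2K/(4k)\bigr\}.
\]
If \eqref{corr} holds, then $\mathcal I$ meets $S$, because $\bu=\sum_{j\in S}U_j$. The entries in a row of $U$ are centered and pairwise independent, so Chebyshev's inequality gives $\|U\|^2\le2\gamma^2K$ with probability $1-o(1)$. Together with \eqref{corr}, this bounds $|\mathcal I|$ by a constant $C_3$. We discard any longer list.

By symmetry, each index in $S$ is listed with probability at least $c/(4k)$, and each other index with probability at most $C_3/(L-k)$. Repeat the procedure $\lceil\log^2L\rceil$ times with fresh samples, and keep the indices listed in more than a fraction $c/(8k)$ of the runs. The result is $S$ with probability $1-o(1)$. This uses fewer than $L^9$ samples and time $O(L^{8\max(A,A_0)+1})$, contrary to the choice of $k$.
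\end{proof}

The constant $1-1/\beta$ cannot be increased. The linear filter $\hat\bx=dH^T(HH^T)^{-1}\bm n$ misses $P\bx$ and recovers $P^\perp\bx$ up to the noise. The smallest singular value of $H$ tends to $\sqrt\beta-1$. So with probability tending to one,
\begin{align}
\frac1K\|\hat\bx-\bx\|^2\le\Bigl(1-\frac1\beta\Bigr)\Gamma^2+\frac{(\sigma_0+d/2)^2}{\beta(\sqrt\beta-1)^2}+o(1).
\end{align}
We next compare \eqref{lower} with detection in unlimited time. These two results use standard union bounds and no assumption.

\subsection{NOISELESS CHANNEL}
\begin{theorem}\label{perfect}
Let $\sigma_0=0$, $\beta>1$ and $\Gamma\ge1$. There is a $d_0>0$ such that, for each fixed $d\le d_0$, the optimal detector returns $\bx$ exactly with probability tending to one. This holds both for the maximum a posteriori detector and for the maximizer of the posterior marginals.
\end{theorem}

\begin{proof}
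With probability $1-o(1)$, the input lies in the ball $\mathcal B=\{\bx'\in\ZZ^K:\|\bx'\|^2\le2\Gamma^2K\}$ and has at least $K/2$ nonzero components. Fix such an input. For another point $\bx'\in\mathcal B$, put $j=\|\bx'-\bx\|^2$ and $a=\sqrt{j/N}$. Then $a\le a_1$ for a constant $a_1$. The number of points with a given $j$ is at most
\[
\binom{2K+j}{j}\le\bigl(e(1+2K/j)\bigr)^j\le e^{C_4aN},
\]
where $C_4$ does not depend on $d$.

If $a\ge2d$, one row of $H$ gives the same output for $\bx$ and $\bx'$ with probability at most $d/a$. If $a<2d$ and $d$ is small, then $\bx'-\bx$ has at most $K/10$ nonzero components. Condition on the entries of the row at these positions. The received value still has variance at least $0.4\ge d^2$, so its density modulo $d$ is at least $1/(2d)$. The two outputs therefore differ with probability at least $c_1a/d$, for an absolute constant $c_1>0$.

As $d\to0$, both $c_1/d$ and $\min_{2d\le a\le a_1}a^{-1}\log(a/d)$ tend to infinity. So for small $d$, all $N$ outputs agree with probability at most $e^{-(C_4+1)aN}$. The expected number of other points of $\mathcal B$ consistent with $\bm n$ is at most $\sum_{j\ge1}e^{-\sqrt{jN}}=o(1)$. Hence the posterior mass of $\bx$ tends to one in probability, which proves both claims.
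\end{proof}

\begin{corollary}
Suppose that Assumption~\ref{as} holds, and let $\beta>4/3$, $A<\infty$ and $\eta>0$. There are fixed $\Gamma$ and $d$ for which, on the noiseless channel, the optimal detector is perfect with probability tending to one, while every detector running in time $O(K^A)$ satisfies \eqref{lower}.
\end{corollary}

In particular, under this assumption, no family of detectors with running time $C(\Gamma,d)K^A$, for a single exponent $A$, achieves perfect detection wherever the optimal detector does.

\subsection{NOISY CHANNEL}
\begin{theorem}\label{noisy}
Let $\beta>1$, $\Gamma\ge1$ and $\delta>0$. There is a $d_0>0$ such that, for fixed $d,\sigma_0\le d_0$, a minimizer $\hat\bx$ of $\|d\bm n-H\bx'\|$ over $\bx'\in\mathcal B$ satisfies $\|\hat\bx-\bx\|^2\le\delta K$ with probability tending to one.
\end{theorem}

\begin{proof}
With probability $1-o(1)$, we have $\bx\in\mathcal B$ and $\|d\bm n-H\bx\|\le2d_0\sqrt N$. Then $\|H(\hat\bx-\bx)\|\le4d_0\sqrt N$. For a fixed $\bx'$ with $\|\bx'-\bx\|^2>\delta K$, the chi-square lower tail bounds the probability of this inequality by $(4d_0\sqrt{e/\delta})^N$. Since $|\mathcal B|=e^{O(N)}$, a union bound suffices for small $d_0$.
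\end{proof}

The width $\Gamma_0$ in Theorem~\ref{main} does not depend on $d$ or $\sigma_0$. So, under the hypotheses of that theorem, the gap persists at a fixed finite signal-to-noise ratio.

\section{CONCLUSION}
We have reduced LWE with a secret of constant weight to signal detection on a quantized Gaussian linear vector channel whose parameters are all fixed. Under Assumption~\ref{as}, for $\beta>4/3$ and discrete Gaussian inputs that are wide enough in terms of $A$, the error of a detector running in time $O(K^A)$ stays essentially at that of a linear filter, however fine the quantizer. On the noiseless channel, a fine quantizer makes the optimal detector perfect. The same question remains open for loads $1<\beta\le4/3$ and for fixed finite alphabets, including the binary inputs of~\cite{Nak}. We have also not shown that a single fixed channel is hard for all polynomial-time detectors.

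\end{document}
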